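# One Irrational Parameter Makes Satisfiability of Aggregate-Combine Graph Neural Networks 2NEXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) with sum aggregation, truncated ReLU and integer parameters translate into the modal logic $K^\#$, and their satisfiability problem is in PSPACE. This bound is known to extend to rational parameters. We show that it extends to no other real number. Fix any irrational $\alpha$, let a single bias equal $\alpha$, and evaluate the network exactly, with a non-strict acceptance threshold. Satisfiability over directed graphs is then 2NEXPTIME-hard, hence unconditionally outside PSPACE. The smallest accepted graph can be triply exponential in size, and no computable time bound covers all polynomial-time computable $\alpha$. Over undirected graphs the problem is undecidable with eight layers.

## 1 Introduction

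One way to verify a GNN is to translate it into a decidable logic. Nunn et al. [2024] do this for aggregate-combine GNNs with truncated ReLU. They give polynomial-time translations to and from a modal logic $K^\#$, and deduce that comparing a GNN with a specification is PSPACE-complete.

Their GNNs have integer parameters. Work on expressiveness usually allows real ones [Barceló et al., 2020], and sometimes chooses irrational or random real values on purpose [Xu et al., 2019; Bravo et al., 2024]. Benedikt et al. [2024] prove the PSPACE bound for rational parameters, and remark that the weight $\sqrt2$ breaks their argument. One might still hope that a single well-behaved constant costs little, since every feature remains in $[0,1]$. We prove that every irrational constant is expensive.

**Overview of the Main Contributions.** An *$\alpha$-GNN* is a GNN in the sense of Nunn et al. in which one bias equals $\alpha$. It is evaluated in exact real arithmetic, and it is *satisfiable* if it accepts some pointed graph. For every fixed irrational $\alpha$, we show that:

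- satisfiability of $\alpha$-GNNs over directed graphs is 2NEXPTIME-hard, and NEXPTIME-hard for some fixed number of layers (Theorem 3);
- there are satisfiable $\alpha$-GNNs of size polynomial in $n$ that accept no graph with fewer than $2^{2^{2^n}}$ vertices (Theorem 4);
- over undirected graphs, satisfiability of eight-layer $\alpha$-GNNs is undecidable (Theorem 6).

Moreover, every decidable problem reduces in polynomial time to satisfiability of $\alpha$-GNNs for some polynomial-time computable $\alpha$ (Theorem 5).

For piecewise linear networks that sum only over successors, the strongest earlier lower bound that we know is NEXPTIME-hardness. That bound is tight for rational parameters, even with the unbounded ReLU [Benedikt et al., 2024]. Our bound is one exponential higher, and makes no Diophantine assumption on $\alpha$.

**Example 1.** The fractional part of $x\sqrt2$ fits in one feature and determines the integer $x$. A sum of such features determines the sum of the integers. Bounded features can therefore transmit unbounded counts.

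This encoding is the first ingredient. The extra exponential comes from a second one. Sums of lattice points on the two sides of an irrational line can simulate a version of repeated squaring, both from below and from above, and the two simulations agree exactly.

**Outline.** Section 2 fixes the model. Section 3 introduces sum programs, and Section 4 compiles them into GNNs. Section 5 proves the lower bound for programs, and Section 6 derives the results on GNNs. Sections 7 and 8 discuss earlier work and remaining questions.

## 2 Background on GNNs

A *graph* $G=(V,E,\ell)$ is finite and directed, and $\ell$ gives each vertex a truth value for each proposition. It is *undirected* if $E$ is symmetric. Let $\sigma(x)=\max(0,\min(1,x))$. A GNN with $L$ layers starts from the label vector $x_0(u)\in\{0,1\}^{d_0}$ and computes, componentwise,

$$x_t(u)=\sigma\Big(x_{t-1}(u)\,C_t+\sum_{(u,v)\in E}x_{t-1}(v)\,A_t+b_t\Big).$$

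It accepts $(G,u)$ if $x_L(u)\cdot o\ge1$, where $o$ is a parameter vector. We write $[[\mathcal A]]$ for the set of pointed graphs accepted by $\mathcal A$.

**Definition 1.** In an *$\alpha$-GNN*, one entry of one vector $b_t$ equals $\alpha$. All other parameters are integers written in binary. The real $\alpha$ is fixed and is not part of the input.

Formulas of $K^\#$ are Boolean combinations of propositions and of integer linear inequalities in the quantities $1_\varphi$ and $\#\varphi$. These are the truth value of a formula $\varphi$ and the number of successors satisfying it. Given $\mathcal A$ and $\varphi$, the four problems of Nunn et al. ask whether

- (P1) $[[\mathcal A]]=[[\varphi]]$,
- (P2) $[[\mathcal A]]\subseteq[[\varphi]]$,
- (P3) $[[\varphi]]\subseteq[[\mathcal A]]$,
- (P4) $[[\varphi]]\cap[[\mathcal A]]\ne\emptyset$.

Unless stated otherwise, $\alpha$ is irrational and $\beta=\alpha-\lfloor\alpha\rfloor$.

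We describe GNNs neuron by neuron, counting propositions as neurons. Since $\sigma$ is the identity on $[0,1]$, a neuron can be copied to all later layers. Let $S[y]$ be the sum of the neuron $y$ over the successors, so that $\#p=S[p]$. A *term* is an integer affine combination of neurons and their sums. If $\tau$ is a term, then $\sigma(\tau)$ is available as a neuron one layer later. We use three constructions.

1. *Constants.* Layer 1 has the neuron $\mathbf 1=\sigma(1)$. Layer 2 has the neuron $\beta=\sigma(\alpha-\lfloor\alpha\rfloor\mathbf 1)$. This is the only occurrence of $\alpha$.
2. *Gating.* For a proposition $p$ and a neuron $y$, the product $p\cdot y$ is the neuron $\sigma(y+p-1)$. In particular, $\beta\,\#p=S[p\cdot\beta]$ is a term.
3. *Tests.* We have $\sigma(-\tau)=0$ iff $\tau\ge0$. So the classifier $\mathbf 1-\sum_i\sigma(-\tau_i)\ge1$ accepts iff all terms $\tau_i$ are nonnegative.

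## 3 Sum Programs

We write our reductions in a small arithmetic language.

### 3.1 Syntax

A *sum program* is a list of predicates, the last of which is its *goal*. Each predicate $P$ has finitely many rules $P(\bar z)\leftarrow B_1,\dots,B_r$. Each $B_i$ is one of the following:

- a *constraint* $s+\beta t\ge0$;
- a *call* $Q(\bar t)$ or $Q^*(\bar t)$, where $Q$ precedes $P$ in the list.

Here $s$, $t$ and the entries of $\bar t$ are affine expressions in the variables, with integer coefficients in binary. Equalities, and affine expressions in heads, are used as abbreviations. The *depth* of a predicate is the length of the longest chain of calls starting from it.

### 3.2 Semantics

Variables range over $\mathbb Z$. A predicate denotes the set of tuples for which the body of one of its rules holds, for some values of the remaining variables. The set $Q^*$ consists of all finite sums of tuples of $Q$, including the empty sum.

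For a predicate $R(\bar x;\bar y)$, viewed as a binary relation on tuples, put

$$R^{\le m}=\{(i;\bar x;\bar y): 0\le i\le m\text{ and }\bar y\text{ is reachable from }\bar x\text{ in exactly }i\text{ steps of }R\}.$$

**Lemma 1.** *Let $m$ be a power of two and let $R$ have fixed arity. Then $R^{\le m}$ can be defined from $R$ by rules of size polynomial in $\log m$. It can also be defined by rules of size polynomial in $m$ that add only two to the depth.*

*Proof.* Take the rules $I_0(0;\bar x;\bar x)\leftarrow\text{true}$ and $I_0(1;\bar x;\bar y)\leftarrow R(\bar x;\bar y)$, together with

$$I_{h+1}(i+i';\bar x;\bar z)\leftarrow I_h(i;\bar x;\bar y),\ I_h(i';\bar y;\bar z).$$

Then $I_h=R^{\le 2^h}$. For the second claim, chain $m$ calls of $I_0$ in a single rule. ∎

## 4 Correspondence

### 4.1 From Programs to GNNs

**Theorem 1.** *Given a sum program whose goal has depth $h$, one can compute in polynomial time an $\alpha$-GNN with $h+O(1)$ layers that is satisfiable iff the goal is nonempty. If it accepts a graph with $n$ vertices, then the goal contains a tuple with entries in $[-n,n]$.*

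*Proof.* Rename variables so that all rules use $z_1,\dots,z_d$ and every head of arity $k$ is $(z_1,\dots,z_k)$. Number the calls within each rule by $\gamma=1,2,\dots$, and add auxiliary variables $w_i$ and $w_{\gamma,i}$ for $i\le d$.

We use a proposition $r$ for each rule, a proposition $p_\gamma$ for each call number, and propositions $z^+,z^-$ for each variable $z$, auxiliary or not. The value of $z$ at a vertex is $\#z^+-\#z^-$. Thus $z$ and $\beta z$ are terms. Define the neurons

$$y_i=\sigma(\beta z_i-w_i).$$

A vertex is *correct* if the following hold for every rule $r$ that labels it.

- (C1) $0\le\beta z_i-w_i\le1$ for all $i\le d$.
- (C2) The constraints of $r$ hold.
- (C3) Suppose call $\gamma$ of $r$ is $Q(t_1,\dots,t_k)$ or $Q^*(t_1,\dots,t_k)$. Then every $p_\gamma$-successor is labelled by a rule of $Q$, and $S[p_\gamma\cdot y_i]=\beta t_i-w_{\gamma,i}$ for all $i\le k$. If the call has no star, then also $\#p_\gamma=1$.

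These conditions are conjunctions of inequalities $\tau\ge0$ for terms $\tau$. For instance, the labelling condition in (C3) is $S[\sigma(p_\gamma-\sum_{r'}r')]\le0$, where $r'$ ranges over the rules of $Q$. Summing over all rules $r$ and their inequalities $\tau\ge 0$, put

$$e_0=\sigma\Big(\sum_{r,\tau}r\cdot\sigma(-\tau)\Big),\qquad e_{j+1}=\sigma(e_j+S[e_j]).$$

Then $e_h(u)=0$ iff all vertices within distance $h$ of $u$ are correct. The GNN accepts iff $e_h(u)=0$ and $u$ is labelled by a rule of the goal. It has the claimed size and number of layers.

Suppose $(G,u)$ is accepted. We prove the following by induction on the depth $j$ of a predicate $P$ of arity $k$: if a vertex $v$ within distance $h-j$ of $u$ is labelled by a rule of $P$, then $(z_1(v),\dots,z_k(v))\in P$.

The constraints of that rule hold by (C2). Consider its call $\gamma$, to a predicate $Q$, and let $v'$ range over the $p_\gamma$-successors of $v$. By induction, each $v'$ carries a tuple of $Q$. By (C1) at each $v'$ and (C3) at $v$,

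$$\sum_{v'}\big(\beta z_i(v')-w_i(v')\big)=\beta t_i(v)-w_{\gamma,i}(v).$$

As $\beta$ is irrational, $\sum_{v'}z_i(v')=t_i(v)$, so the call holds. This completes the induction. Hence $u$ carries a tuple of the goal, and $|z_i(u)|\le|V|$.

Conversely, take a derivation tree of a tuple of the goal. Label each node by its rule, and also by $p_\gamma$ if it serves call $\gamma$ of its parent. Set $w_i=\lfloor\beta z_i\rfloor$, and let $w_{\gamma,i}$ be the sum of $w_i$ over the $p_\gamma$-children. Realise the values of all variables by attaching leaves, each labelled by a single proposition $z^+$ or $z^-$. All vertices are correct, so the root is accepted. ∎

### 4.2 From GNNs to Logic

The translation into $K^\#$ fails, and allowing real numbers in formulas does not repair it.

**Proposition 1.** *Some $\alpha$-GNN is equivalent to no $K^\#$ formula, even with real coefficients.*

*Proof.* Let $y=\sigma(\beta\#p-\#q)$, and accept iff $S[y]\ge\#r$. Let $T_n$ be an unlabelled root with $n$ $p$-leaves and $\lfloor\beta n\rfloor$ $q$-leaves. The values $y(T_n)=\beta n-\lfloor\beta n\rfloor$ are pairwise distinct.

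Given $\varphi$, choose $T_n$ and $T_{n'}$ whose roots satisfy the same subformulas of $\varphi$, with $y(T_n)<y(T_{n'})$. Choose positive integers $k,l$ with $k\,y(T_n)<l\le k\,y(T_{n'})$. A root above $k$ copies of $T_n$ and $l$ $r$-leaves is rejected. Replacing $T_n$ by $T_{n'}$ makes it accepted, but does not change the truth value of $\varphi$. ∎

## 5 Complexity of Sum Programs

The lower bound has three steps.

1. We define exact multiplication by exponentially many integers $c_0,c_1,\dots$, each at least the square of the one before (Proposition 2).
2. Products of these integers let a single equation compare two doubly exponential multisets (Lemma 4).
3. Three such comparisons verify a tiling of a doubly exponential torus (Theorem 2).

The $c_i$ depend on $\alpha$. The reduction never computes them and needs no upper bound on them.

### 5.1 Sums on the Two Sides of a Line

Call $(x,y)\in\mathbb Z^2$ with $x\ge1$ *lower* if $y<\beta x$, and *upper* if $y>\beta x$. Equality cannot occur. Define

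$$\begin{aligned}
\mathsf{Low}(x,y,1)&\leftarrow x\ge1,\ \beta x-y\ge0,\\
\mathsf{Upp}(x,y,1)&\leftarrow x\ge1,\ y-\beta x\ge0,\\
\mathsf{Gap}(x,e,k,l)&\leftarrow \mathsf{Low}^*(x,y,k),\ \mathsf{Upp}^*(x,y+e,l).
\end{aligned}$$

So $\mathsf{Gap}(x,e,k,l)$ says that some sum of $k$ lower vectors and some sum of $l$ upper vectors both have abscissa $x$, and that the second lies $e$ above the first. The set $\mathsf{Gap}$ contains $0$ and is closed under addition.

**Lemma 2.** *If $(x,e,k,l)$ and $(x',e',k',l')$ are in $\mathsf{Gap}$, then $xe'+x'e\ge kl'+k'l$.*

*Proof.* If $v$ is lower and $v'$ is upper, then $v'$ has the greater slope. Hence $\det(v,v')$ is a positive integer. By bilinearity, for the witnesses $y$ and $y'$ of the two tuples,

$$x(y'+e')-yx'\ge kl'\qquad\text{and}\qquad x'(y+e)-y'x\ge k'l.$$

Add the two inequalities. ∎

Continued fractions supply cases of equality. Let $\beta=[0;a_1,a_2,\dots]$, and define $v_n=(q_n,p_n)$ by

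$$v_{-1}=(0,1),\qquad v_0=(1,0),\qquad v_{n+1}=a_{n+1}v_n+v_{n-1}.$$

We use the following standard facts, valid for $n\ge0$ [Khinchin, 1964]:

- $1=q_0\le q_1<q_2<\cdots$;
- $v_n$ is lower for even $n$ and upper for odd $n$;
- $q_np_{n+1}-q_{n+1}p_n=(-1)^n$;
- $|\beta-p_n/q_n|<1/(q_nq_{n+1})$.

For an integer $c\ge2$, let $q=q_n$ and $q'=q_{n+1}$ be the consecutive denominators with $q\le c<q'$. Put

$$f(c)=(q+q')c-qq'=c^2+(c-q)(q'-c)\ \ge\ c^2. \tag{1}$$

Thus $f$ interpolates squaring linearly between the denominators.

**Example 2.** Let $\beta=(\sqrt5-1)/2$ and $c=4$. Then $q=3$, $q'=5$ and $f(4)=17$. The lower sum $(2,1)+3(5,3)=(17,10)$ and the upper sum $3(3,2)+(8,5)=(17,11)$ put $(17,1,4,4)$ in $\mathsf{Gap}$. The sums $3(5,3)$ and $5(3,2)$ put $(15,1,3,5)$ in $\mathsf{Gap}$. Lemma 2 is tight for these two tuples, since $17+15=4\cdot5+3\cdot4$.

**Lemma 3.** *With $c,q,q'$ as above, $\mathsf{Gap}$ contains*

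*(a) the tuple $(f(c),1,c,c)$, and*

*(b) a tuple $(qq',1,k,l)$ with $k+l=q+q'$.*

*Proof.* Let $v=v_n$ and $v'=v_{n+1}$. They lie on opposite sides of the line $y=\beta x$. The vector $qv'-q'v$ equals $(0,1)$ if $v'$ is upper, and $(0,-1)$ if $v'$ is lower. The sums $q'v$ and $qv'$ therefore prove (b).

For (a), put

$$B=qv+(c-q)(v+v'),\qquad B'=cv'-(q'-c)v.$$

Both have abscissa $f(c)$, and $B'-B=qv'-q'v$. It remains to write $B$ as a sum of $c$ vectors on the side of $v$, and $B'$ as a sum of $c$ vectors on the side of $v'$.

The point $v+v'$ lies on the segment from $v_n$ to $v_{n+2}$, so it is on the side of $v$. This settles $B$.

For $B'$, split $q'-c$ as evenly as possible into $c$ nonnegative integers $j_1,\dots,j_c$. Then

$$j_i\le\lceil q'/c\rceil-1<q'/c\le q'/q,$$

so $v'-j_iv$ has positive abscissa. It lies on the same side of the line as $v'$, because $-v$ does. These $c$ vectors sum to $B'$. ∎

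### 5.2 Exact Multiplication

Let $c_0=2$ and $c_{i+1}=f(c_i)$. By (1), these are integers with $c_{i+1}\ge c_i^2$, and hence $c_i\ge2^{2^i}$.

We define two relations on pairs $(b,z)$. The first will propagate a lower bound on the ratio $z/b$, and the second an upper bound. For a power of two $M$, let

$$\begin{aligned}
\mathsf{Ge}(b,z;\ b,z')&\leftarrow\mathsf{Gap}(z',b,z,z),\\
\mathsf{Le}(k+l,\,z'+x;\ b',z')&\leftarrow\mathsf{Gap}(x,b',k,l),\\
\mathsf{Mul}_M(i,b,z)&\leftarrow b\ge0,\ \ \mathsf{Ge}^{\le M}(i;\,b,2b;\,b,z),\ \ \mathsf{Le}^{\le M}(i;\,b_0,2b_0;\,b,z).
\end{aligned}$$

**Proposition 2.** $\mathsf{Mul}_M=\{(i,b,c_ib):0\le i\le M,\ b\in\mathbb N\}$.

*Proof.* Fix an integer $c\ge2$, with $q,q'$ as in (1).

Consider a $\mathsf{Ge}$-step from $(b,z)$ to $(b,z')$, where $z\ge cb$. Apply Lemma 2 to $(z',b,z,z)$ and the tuple of Lemma 3(b). This gives

$$z'+qq'b\ge(q+q')z\ge(q+q')cb,$$

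that is, $z'\ge f(c)b$.

Consider an $\mathsf{Le}$-step from $(k+l,z'+x)$ to $(b',z')$, where $z'+x\le c(k+l)$. Apply Lemma 2 to $(x,b',k,l)$ and the tuple of Lemma 3(a). This gives

$$x+f(c)b'\ge c(k+l)\ge z'+x,$$

that is, $z'\le f(c)b'$.

By induction along the two chains, $\mathsf{Mul}_M(i,b,z)$ implies $c_ib\le z\le c_ib$.

For the converse, let $b\in\mathbb N$. Multiplying the tuple of Lemma 3(a) by $b$ yields a $\mathsf{Ge}$-step from $(b,cb)$ to $(b,f(c)b)$. Multiplying the tuple of Lemma 3(b) by $b$ yields an $\mathsf{Le}$-step that ends in $(b,f(c)b)$ and starts in

$$\big((q+q')b,\ f(c)b+qq'b\big)=(\tilde b,c\tilde b),\qquad\text{where }\tilde b=(q+q')b.$$

Use these steps backwards from $(b,c_ib)$, for $c=c_{i-1},\dots,c_0$. We obtain a $\mathsf{Ge}$-chain starting in $(b,2b)$ and an $\mathsf{Le}$-chain starting in some $(b_0,2b_0)$. ∎

### 5.3 Comparing Multisets

Let $m$ be a power of two, and put $d_i=c_{m+i}$ for $0\le i<m$. For $j=\sum_{i<m}j_i2^i$ with bits $j_i$, put

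$$K_j=\prod_{i<m}d_i^{\,j_i}.$$

The following rules choose the bits of $j$, most significant first:

$$\begin{aligned}
\mathsf{Bit}(i+1,j,z;\ i,2j,z)&\leftarrow\text{true},\\
\mathsf{Bit}(i+1,j,z;\ i,2j+1,z')&\leftarrow\mathsf{Mul}_{2m}(m+i,z,z'),\\
\mathsf{Key}(j,z)&\leftarrow\mathsf{Bit}^{\le m}(m;\ m,0,1;\ 0,j,z).
\end{aligned}$$

By Proposition 2, $\mathsf{Key}=\{(j,K_j):0\le j<2^m\}$.

**Lemma 4.** *Let $J,J'$ be multisets over $\{0,\dots,2^m-1\}$, each with at most $2^m$ elements. If $\sum_{j\in J}K_j=\sum_{j\in J'}K_j$, then $J=J'$.*

*Proof.* From $d_{i+1}\ge d_i^2$, induction gives $d_i\ge d_0\prod_{h<i}d_h$. Considering the highest differing bit, we get $K_j\ge d_0K_{j'}$ whenever $j>j'$. Also $d_0\ge2^{2^m}>2^m$.

Cancel the common elements of $J$ and $J'$. Suppose something remains, and let $j$ be the largest remaining element. Its side sums to at least $K_j$. The other side sums to at most $2^mK_j/d_0<K_j$, a contradiction. ∎

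### 5.4 The Reduction

An instance of *torus tiling* consists of tiles $D=\{0,\dots,\delta-1\}$, relations $R_h,R_v\subseteq D^2$, a word $w_0\cdots w_{n-1}$ over $D$, and a number $s\ge1$ with $n\le N:=2^s$. It asks for a map $\theta:(\mathbb Z/N\mathbb Z)^2\to D$ such that $\theta(i,0)=w_i$ for $i<n$ and, for all $x,y$,

$$(\theta(x,y),\theta(x+1,y))\in R_h,\qquad(\theta(x,y),\theta(x,y+1))\in R_v.$$

This problem is 2NEXPTIME-hard when $s$ is given in binary, and NEXPTIME-hard when $s$ is given in unary. Both facts follow from the encoding of time-bounded nondeterministic computations by torus tilings [Börger et al., 1997, Theorem 6.1.2].

**Theorem 2.** *For every irrational $\alpha$, deciding whether the goal of a sum program is nonempty is 2NEXPTIME-hard. For some fixed depth, it is NEXPTIME-hard.*

*Proof.* Given a tiling instance, let $m$ be the least power of two with $m\ge2s+\delta+1$. Then $\delta N^2<2^m$. With the rule $\mathsf{Dbl}(x;2x)\leftarrow\text{true}$, the call $\mathsf{Dbl}^{\le m}(s;x;x')$ says $x'=Nx$. We may therefore write $Nx$, $N$ and $N^2$ in rules.

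Two rules define $\mathsf{Next}(x,x')$, which says that $0\le x<N$ and $x'=(x+1)\bmod N$. Another $n+1$ rules define $\mathsf{Init}(p,t)$, which says that either $p\ge n$, or $0\le p<n$ and $t=w_p$. Abbreviate

$$p=x+Ny,\qquad p'=x'+Ny,\qquad p''=x+Ny'.$$

For all tiles $t,t',t''$ with $(t,t')\in R_h$ and $(t,t'')\in R_v$, add the rule

$$\begin{aligned}
\mathsf{Cell}(1,z_1,\dots,z_5)\leftarrow{}&\mathsf{Next}(x,x'),\ \mathsf{Next}(y,y'),\ \mathsf{Init}(p,t),\\
&\mathsf{Key}(p,z_1),\ \mathsf{Key}(p+1,z_2),\ \mathsf{Key}(\delta p+t,z_3),\\
&\mathsf{Key}(\delta p'+t',z_4),\ \mathsf{Key}(\delta p''+t'',z_5).
\end{aligned}$$

A cell thus names a position, its tile, and the tiles that it expects to its right and above it. The goal is

$$\mathsf{Goal}\leftarrow\mathsf{Cell}^*(N^2,Z_1,Z_2,Z,Z,Z),\ \ \mathsf{Key}(0,z),\ \ \mathsf{Key}(N^2,z'),\ \ Z_1+z'=Z_2+z.$$

Suppose the goal holds, and consider the $N^2$ cells in the sum. With multisets ranging over these cells, Lemma 4 gives

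$$\{\!\{p\}\!\}\uplus\{\!\{N^2\}\!\}=\{\!\{p+1\}\!\}\uplus\{\!\{0\}\!\}, \tag{2}$$

$$\{\!\{\delta p+t\}\!\}=\{\!\{\delta p'+t'\}\!\}=\{\!\{\delta p''+t''\}\!\}. \tag{3}$$

Let $\mu(i)$ be the number of cells with $p=i$. By (2), $\mu(0)=1$ and $\mu(i)=\mu(i-1)$ for $0<i<N^2$. Hence each position $(x,y)$ has exactly one cell. Let $\theta(x,y)$ be its tile $t$. By (3), its tiles $t'$ and $t''$ equal $\theta(x',y)$ and $\theta(x,y')$. Together with $\mathsf{Init}$, this shows that $\theta$ is a solution.

Conversely, a solution provides one cell per position. These cells satisfy (2) and (3), so the goal holds.

If $s$ is binary, the first construction of Lemma 1 yields the program in polynomial time. If $s$ is unary, the second construction does so with constant depth. ∎

## 6 Complexity of Reasoning about $\alpha$-GNNs

### 6.1 Directed Graphs

**Theorem 3.** *For every irrational $\alpha$, satisfiability and P4 for $\alpha$-GNNs are 2NEXPTIME-hard, and P1 and P2 are co-2NEXPTIME-hard. For some fixed number of layers, they are NEXPTIME-hard and co-NEXPTIME-hard, respectively.*

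*Proof.* For satisfiability, combine Theorems 1 and 2. Then take $\varphi=\top$ in P4, and $\varphi=\neg\top$ in P1 and P2. ∎

The theorem also holds with ReLU in place of $\sigma$. Indeed $\sigma(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, and the neuron $\beta$ needs only one ReLU.

**Corollary 1.** *For a real number $\alpha$, satisfiability of $\alpha$-GNNs is in PSPACE iff $\alpha$ is rational. If $\alpha$ is irrational, there is no polynomial-time translation of $\alpha$-GNNs into equisatisfiable formulas of any logic whose satisfiability problem is in NEXPTIME.*

*Proof.* Satisfiability of local truncated-ReLU GNNs with rational parameters is in PSPACE [Benedikt et al., 2024, Theorem 5.1]. The rest follows from Theorem 3, because $\mathrm{PSPACE}\subseteq\mathrm{NEXPTIME}\subsetneq\mathrm{2NEXPTIME}$ by the nondeterministic time hierarchy theorem. ∎

**Theorem 4.** *For every irrational $\alpha$ and every $n$, there is a satisfiable $\alpha$-GNN of size polynomial in $n$ that accepts no graph with fewer than $2^{2^{2^n}}$ vertices.*

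*Proof.* Let $M=2^n$, and apply Theorem 1 to $\mathsf{Goal}(z)\leftarrow\mathsf{Mul}_M(M,1,z)$. The only element of this goal is $c_M\ge2^{2^M}$. ∎

An $\alpha$-GNN can compare $\beta$ with any rational, so satisfiability is undecidable if $\alpha$ is not computable. Even easily computable parameters admit no common upper bound. Call $\alpha$ *polynomial-time computable* if a rational within $2^{-n}$ of it can be found in time polynomial in $n$.

**Theorem 5.** *For every decidable $X\subseteq\mathbb N$, there is a polynomial-time computable irrational $\alpha$ such that $X$, with inputs in binary, reduces in polynomial time to satisfiability of $\alpha$-GNNs.*

*Proof.* We choose $\alpha=\beta=[0;a_1,a_2,\dots]$ so that

$$i\in X\iff c_{i+1}\bmod 7\in\{1,2,3\}. \tag{4}$$

The reduction then applies Theorem 1 to the rule $\mathsf{Goal}\leftarrow\mathsf{Mul}_M(i+1,1,7y+z),\ 1\le z\le3$, where $M$ is the least power of two above $i$.

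We maintain the invariant that $q_i<c_i$ and that none of $q_i$, $c_i$, $c_i-q_i$ is divisible by 7. It holds for $q_0=1$ and $c_0=2$. Any choice $a_{i+1}>c_i$ gives $q_i<c_i<q_{i+1}$, so by (1)

$$c_{i+1}=c_iq_i+(c_i-q_i)q_{i+1}>q_{i+1}.$$

As $a_{i+1}$ runs through the residues modulo 7, so do $q_{i+1}$ and $c_{i+1}$. Exactly one residue makes $q_{i+1}$ divisible by 7. Since $c_iq_i\not\equiv0$, at most one residue makes

$$c_{i+1}-q_{i+1}=c_iq_i+(c_i-q_i-1)q_{i+1}$$

divisible by 7. We can therefore keep the invariant while placing $c_{i+1}\bmod7$ in whichever of $\{1,2,3\}$ and $\{4,5,6\}$ we wish.

Let $t_i$ be the running time on input $i$ of a fixed decider for $X$. Take for $a_{i+1}$ the least integer above $\max(c_i,2^{t_i})$ that keeps the invariant and ensures (4).

To approximate $\alpha$ within $2^{-n}$, run this construction until the first $i$ with $q_i\ge2^n$ or $t_i>n$, and output $p_i/q_i$. In either case $q_{i+1}>2^n$, so the error is below $2^{-n}$. The denominators at least double, so there are at most $n+1$ stages. Each stage runs the decider for at most $n$ steps. All numbers have $O(n)$ bits, because $c_i\le2q_i^2$. ∎

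### 6.2 Undirected Graphs

Nunn et al. propose symmetric graphs as a further setting for their approach. With rational parameters, satisfiability remains decidable there [Benedikt et al., 2024].

**Theorem 6.** *For every irrational $\alpha$, it is undecidable whether an eight-layer $\alpha$-GNN accepts some pointed undirected graph.*

*Proof.* Solvability over $\mathbb N$ is undecidable for systems of equations of the forms $z_i=1$, $z_i=z_j+z_k$ and $z_i=z_jz_k$ [Matiyasevich, 1993]. Given such a system, represent $z_i$ by $\#p_i$. Represent auxiliary variables $w_j$ and $w_{ijk}$ by counts of further propositions. With one more proposition $r$, define

$$y_j=\sigma(\beta z_j-w_j),\qquad \hat y_j=\sigma(S[r\cdot y_j]).$$

The GNN accepts $u$ iff:

- $u$ is labelled $r$, and $S[\sigma(\#r-1)]=0$;
- $0\le\beta z_j-w_j\le1$ for all $j$, and the linear equations hold;
- $S[p_k\cdot\hat y_j]=\beta z_i-w_{ijk}$ for each equation $z_i=z_jz_k$.

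The eight layers compute, in order, $\mathbf 1$, $\beta$, the products $p\cdot\beta$, $y_j$, $r\cdot y_j$, $\hat y_j$, $p_k\cdot\hat y_j$, and the tests.

Suppose $u$ is accepted in an undirected graph. By the first condition, $u$ is the only $r$-neighbour of each of its neighbours $v$. So $\hat y_j(v)=y_j(u)$, and the last condition reads

$$z_k(\beta z_j-w_j)=\beta z_i-w_{ijk}.$$

Irrationality gives $z_i=z_jz_k$.

Conversely, given a solution, set $w_j=\lfloor\beta z_j\rfloor$ and $w_{ijk}=z_kw_j$. Take the star whose centre is labelled $r$ and whose leaves realise these counts. Its centre is accepted. ∎

## 7 Related Work

The closest work is that of Nunn et al. [2024] and Benedikt et al. [2024]. The latter show that a truncated-ReLU GNN with rational parameters produces only finitely many feature values, and their Remark 4.6 explains that this fails with the weight $\sqrt2$. For rational ReLU networks, they prove NEXPTIME-completeness when aggregation is over successors only, and undecidability when both edge directions are available. Sending a value to the neighbours and summing it back, as in Theorem 6, is an idea from such undecidability proofs; see also Sälzer and Lange [2023]. Our encoding modulo 1 makes it work with bounded features. NEXPTIME lower bounds for other models are due to Chernobrovkin et al. [2025], for quantized GNNs with readout, and to Sälzer [2026], for degree-bounded satisfiability.

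Without $\beta$, sum programs are a variant of existential Presburger arithmetic with stars [Piskac and Kunčak, 2008]. Haase and Zetzsche [2019] prove that logic NEXPTIME-complete when stars may be nested. Lemma 1 is the usual doubling argument, and Lemma 4 adapts the digit encoding familiar from subset sum. Hieronymi et al. [2021] prove lower bounds for Presburger arithmetic with an algebraic irrational scalar. Those bounds use quantifier alternation, which sum programs lack.

The geometry behind Lemmas 2 and 3 is the classical duality between the Klein polygons on the two sides of an irrational ray [Karpenkov, 2013]. Forcing large numbers through convex squaring constraints goes back to an example of Khachiyan; see Pataki and Touzov [2024]. Tarasov and Vyalyi [2008] use semidefinite duality to compare the values of arithmetic circuits. What Proposition 2 adds is a lower and an upper chain that use only finite sums, and that meet exactly at integer points for every irrational slope.

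## 8 Conclusion and Outlook

The PSPACE bound for GNN satisfiability survives the addition of a real parameter exactly when that parameter is rational. One irrational bias makes the problem 2NEXPTIME-hard on directed graphs and undecidable on undirected graphs.

We prove no matching upper bound. Theorem 5 excludes one that covers all polynomial-time computable parameters. For an algebraic number such as $\sqrt2$, we do not know whether 2NEXPTIME is the exact complexity.

Our reductions test that an error is exactly zero, as the non-strict threshold of Nunn et al. permits. They do not apply to floating-point evaluation. They also do not cover P3, whose counterexamples are rejected graphs and are therefore described by a strict inequality. Whether that problem is easier is a natural next question.
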